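\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\Reg}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bp}{\mathbf p}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\title{Sliding with One-Point Feedback:\\ the Inverse-Square Rate and Optimal Bounds in High Dimension}
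\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize a sum of two convex functions on a compact convex set in $\R^n$. Gradients are available for the smooth term. For the non-smooth term we observe only values with noise of variance $\sigma^2$. The known sliding method for this problem uses $O(\eps^{-1/2})$ gradients and a number of values of order $\eps^{-4}$. With the same number of gradients, we show that $\tilde O(n^3(1+\sigma^2/\eps^2))$ values suffice in every geometry. For $\ell_p$-geometry with $1<p<2$ we also reduce the dependence on the dimension from $n^{3-2/p}$ to $n$ at fixed accuracy, and we prove a matching lower bound in high dimension. In personalized distributed learning, the number of local calls becomes independent of the number of devices.
\end{abstract}

\section{Introduction}

\textbf{Composite optimization.} We study the problem
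\begin{equation}\label{problem}
\min_{x\in\X}\ \Psi_0(x)=f(x)+g(x),
\end{equation}
where $\X\subset\R^n$ is compact and convex, $g$ is convex and $L$-smooth, and $f$ is convex and $G$-Lipschitz. The two terms have different oracles. For $g$ we can compute the gradient, but this is expensive: in distributed problems each gradient costs a round of communication. For $f$ we can only observe a value with fresh noise of variance at most $\sigma^2$. This is called one-point feedback.

Beznosikov, Stepanov, Voronov and Gasnikov \cite{BSVG} treated this setting with Lan's gradient sliding \cite{Lan}. Let $D$ be the Bregman diameter of $\X$ in the $\ell_p$-setup, and let $1/p+1/q=1$. Their main theorem gives an $\eps$-solution with $O(\sqrt{LD^2/\eps})$ gradients of $g$ and
\begin{equation}\label{old}
\tilde O\left(\sqrt{\frac{LD^2}{\eps}}+\frac{n^{2/q}G^2D^2}{\eps^2}\Big(1+\frac{n\sigma^2}{\eps^2}\Big)\right)
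\end{equation}
values of $f$. The number of gradients is that of the accelerated method for $g$ alone. To our knowledge, \eqref{old} is still the best bound obtained together with this number of gradients.

\textbf{Gradient-free methods.} The power $\eps^{-4}$ in \eqref{old} comes from finite differences. They must be taken at distance $\eps/G$, which amplifies the noise. For a single function one can reach $\eps^{-2}$ by learning the shape of its level sets \cite{LG,FHLM,ODG}. Such a method cannot simply be used as the inner solver of sliding. Every outer iteration poses a new subproblem, and starting again each time multiplies the cost by the number of outer iterations.

Our goal is a sliding scheme in which the information about $f$ is collected once and serves all outer iterations.

\subsection{Our contribution}

We give an outer loop that asks the inner procedure only for a bound on its regret over the whole run. We then construct two inner procedures. With either of them, the number of gradients is $O(\sqrt{LD^2/\eps})$.

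\begin{itemize}
\item The first procedure needs $\tilde O(n^3(1+\sigma^2/\eps^2))$ values of $f$ (Theorem \ref{thm:E}). It works for every set and every norm, queries only points of $\X$, and needs only a finite noise variance. The constants $G$, $L$ and $D$ enter this bound only through logarithms.
\item The second procedure removes the first term of \eqref{old}. For $1\le p<2$ it also replaces the factor $n^{2/q}G^2D^2/\eps^2$ by its minimum with the dimension-free quantity $(GD/\eps)^{2p/(2-p)}$ (Theorem \ref{thm:S} and Corollary \ref{cor}). When this quantity is at most $n$ and $\sigma\ge\eps/\sqrt n$, the bound is optimal up to logarithms, even for $g=0$ (Theorem \ref{thm:low}).
\item For the distributed problems of \cite{BSVG}, we remove the number of devices from the bound on local calls. Under sub-Gaussian noise we also obtain the rate $\eps^{-2}$ there (Corollary \ref{cor:dist}).
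\end{itemize}

Table \ref{tab} compares the bounds. We do not determine the optimal power of $n$ at high accuracy: a factor $\sqrt n$ remains between our upper bound and the known lower bound.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c|c}
\hline
 & $p=2$ & $1\le p<2$, \ $n\ge\eps^{-2p/(2-p)}$\\ \hline
\cite{BSVG} & $\sqrt{L/\eps}+n^2\eps^{-4}$ & $\sqrt{L/\eps}+n^{3-2/p}\eps^{-4}$\\ \hline
this paper & $\min\{n^2\eps^{-4},\ n^3\eps^{-2}\}$ & $n\,\eps^{-4/(2-p)}$\\ \hline
lower bound & $\min\{n^2\eps^{-4},\ n^{5/2}\eps^{-2}\}$ \cite{RH} & $n\,\eps^{-4/(2-p)}$ (Theorem \ref{thm:low})\\ \hline
\end{tabular}
\caption{\small Number of values of $f$ needed for an $\eps$-solution of \eqref{problem} on the unit $\ell_p$-ball with $G=\sigma=1$. Logarithms and constants depending on $p$ are omitted. All upper bounds use $O(\sqrt{L/\eps})$ gradients of $g$, up to the size of the prox function.}
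\label{tab}
\end{table}

\subsection{Comparison with known results}

\textbf{Sliding.} The separation of oracle complexities for \eqref{problem} is due to Lan \cite{Lan}. It was extended to two-point feedback in \cite{BGG} and to one-point feedback in \cite{BSVG}. In these methods the inner loop is mirror descent with the prox function of the outer loop. We keep Lan's outer sequences, but let the inner procedure use its own geometry, which may change with time. The idea of deriving acceleration from a regret bound is known; see \cite{WA}.

\textbf{Gradient-free methods.} For $g=0$, the rate $\tilde O(n^3/\eps^2)$ was obtained by online Newton methods with Gaussian sampling \cite{LG,FHLM}. It was later extended to losses that change with time \cite{BJLR,HZ}. Our first procedure belongs to this family. Its determinant argument goes back to \cite{LG}, and a multiplicative update similar to ours appears in \cite{HZ}. Using quantiles in place of values is a standard idea in evolution strategies \cite{NES}.

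For a single function, Obozov, Dvinskikh and Gasnikov \cite{ODG} proved the bound $\tilde O(n^{2+1/\sqrt2}\Sigma^2/\eps^2)$, where $\Sigma^2$ bounds the second moment of the whole observation. Their power of $n$ is smaller than ours, but their result gives no separation of oracles. Rajaraman and Han \cite{RH} proved the lower bound for the Euclidean ball in Table \ref{tab}. It shows that our power of $\eps$ is optimal.

Our lower bound hides a linear function behind a maximum, as in \cite{RH}. Its treatment of adaptive queries follows the argument for adaptive sensing in \cite{ACD}.

\textbf{Distributed setup.} For $M$ devices, the bound of \cite{BSVG} on local calls contains the terms $MnG^2D^2/\eps^2$ and $Mn^2G^2\sigma^2D^2/\eps^4$. Our regret splits over the devices, and the factor $M$ disappears.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. The symbol $\|\cdot\|$ denotes an arbitrary norm, and $\|\cdot\|_*$ its dual. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letter $w$ always denotes a standard Gaussian vector. The letters $c,C$ denote positive universal constants, and $\tilde O$ hides powers of logarithms. We count oracle calls only; computations with known objects are taken to be exact.

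\begin{definition}[$L$-smoothness]
The function $g$ is $L$-smooth if $\|\nabla g(x)-\nabla g(y)\|_*\le L\|x-y\|$ for all $x,y\in\X$.
\end{definition}

\begin{definition}[Bregman divergence]
Let $\nu$ be continuously differentiable and $1$-strongly convex on $\X$ with respect to $\|\cdot\|$. Put $V(x,y)=\nu(y)-\nu(x)-\la\nabla\nu(x),y-x\ra$. For a starting point $x_0\in\X$, let $D$ be any number with $2V(x_0,y)\le D^2$ for all $y\in\X$.
\end{definition}

\begin{definition}[One-point oracle]
A call at $x$ returns $f(x)+\xi$. Conditionally on $x$ and on the past, $\E\xi=0$ and $\E\xi^2\le\sigma^2$.
\end{definition}

\section{Main part}

Throughout, $f$ is convex and continuous on $\X$, and $g$ is convex and $L$-smooth. We denote a solution of \eqref{problem} by $x^*$ and the optimal value by $\Psi_0^*$.

\subsection{From sliding to regret}

The inner procedure {\tt PS} produces a piecewise constant path $u(t)\in\X$ for $t\in(0,1]$. The $k$-th outer iteration takes the part of the path on $(t_{k-1},t_k]$, where
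\[
t_k=\frac{k(k+1)}{N(N+1)},\qquad a_k=t_k-t_{k-1},\qquad \gamma_k=\frac2{k+1},\qquad \beta=\frac{4L}{N(N+1)}.
\]
At time $t_k$ the procedure is paused. It keeps its state and resumes with a new input function. Several outer iterations may therefore pass without any call to $f$.

\begin{algorithm}[h]
\caption{Sliding with a persistent inner procedure}\label{alg:out}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\X$, number of iterations $N$. Set $\overline x_0=x_0$ and $U_0=V(x_0,\cdot)$
\For{$k=1,\dots,N$}
\State $\underline x_k=(1-\gamma_k)\overline x_{k-1}+\gamma_kx_{k-1}$
\State $h_k(u)=\la\nabla g(\underline x_k),u\ra+\frac{\beta}{a_k}U_{k-1}(u)$
\State Resume {\tt PS} with input $h_k$ and obtain $u(t)$ for $t\in(t_{k-1},t_k]$
\State $x_k=\frac1{a_k}\int_{t_{k-1}}^{t_k}u(t)\,dt$, \quad $U_k=\frac1{a_k}\int_{t_{k-1}}^{t_k}V(u(t),\cdot)\,dt$
\State $\overline x_k=(1-\gamma_k)\overline x_{k-1}+\gamma_kx_k$
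\EndFor
\State \textbf{Output:} $\overline x_N$
\end{algorithmic}
\end{algorithm}

Let $h$ stand for the current input, so that $h=h_k$ on $(t_{k-1},t_k]$. The regret of the path against $z\in\X$ is
\[
\Reg_t(z)=\int_0^t\big[f(u)-f(z)+\la\nabla h(u),u-z\ra\big]\,dt',\qquad u=u(t').
\]

\begin{lemma}\label{lem:out}
For every path, every $z\in\X$ and every $t\in[0,1]$,
\begin{align}
\Psi_0(\overline x_N)-\Psi_0(z)&\le\Reg_1(z)+\frac{2LD^2}{N(N+1)},\label{up}\\
\Reg_t(z)&\ge\Psi_0^*-\Psi_0(z)-\frac{2LD^2}{N(N+1)}.\label{down}
\end{align}
\end{lemma}

By \eqref{up}, it suffices to make the total regret small. No single subproblem has to be solved accurately. Inequality \eqref{down} says that the regret against a nearly optimal point is never very negative. This will prevent the changing inputs from pushing the inner procedure away from the solution.

\subsection{Algorithm and convergence analysis}

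\textbf{Learning the epigraph.} Passing to the affine hull if necessary, assume that $\X$ has non-empty interior. Let $B\ge\eps$ be a known number such that $|f|\le B$ and $\Psi_0-\Psi_0^*\le B$ on $\X$. It enters only through logarithms. For a failure probability $\delta\in(0,1]$ and a large universal constant $C_0$, put
\begin{equation}\label{par}
\begin{gathered}
d=n+1,\qquad \Lambda=\Big\lceil C_0\ln\frac{2dB}{\eps\delta}\Big\rceil,\qquad \rho=d\Lambda^{3/2},\qquad b=d\Lambda^{5/2},\\
\theta=\frac1{d\Lambda^2},\qquad \eta=\frac1{d^2\Lambda^5},\qquad s=\frac{\eps}{\sqrt\Lambda},\qquad \kappa=\frac{\rho^2}{20\eps}.
\end{gathered}
\end{equation}

We work with points $(x,\tau)\in\R^d$. Define $H_f(x,\tau)=f(x)-\tau$ for $x\in\X$, and $H_f=+\infty$ otherwise. The set $\{H_f\le0\}$ is the epigraph of $f$. For $x\in\X$ we use three estimates.
\begin{itemize}
\item A \emph{reading} is the average of $1+\lfloor16\sigma^2/s^2\rfloor$ calls at $x$, minus $\tau$.
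\item A \emph{median estimate} is the median of $\Lambda$ readings (the median of means of \cite{NY}).
\item The \emph{score} $\zeta$ at level $\ell$ estimates $\Phi((H_f-\ell)/s)$ by a Taylor series. Write a median estimate as $\ell+sv_0$, and $\Lambda$ further readings as $\ell+sv_1,\dots,\ell+sv_\Lambda$. Then $\zeta$ is the projection onto $[-b,b]$ of
\begin{equation}\label{taylor}
\sum_{j=0}^{\Lambda}\frac{\Phi^{(j)}(v_0)}{j!}\prod_{i=1}^j(v_i-v_0).
\end{equation}
\end{itemize}
If the value of a function $H$ is known without calls, for example if it is $+\infty$, we use the exact value and the exact score $\Phi((H-\ell)/s)$.

The state of the procedure is a centre $\mu\in\R^d$ and an invertible matrix $A$. Initially $\mu+A\mathbb B$ is the smallest ellipsoid containing $\X\times[-B,3B]$. Each round tests whether most of the Gaussian vector $\mu+Aw$ lies near the epigraph. If it does not, the state is corrected. If it does, the path is extended without further calls.

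\begin{algorithm}[h]
\caption{One round of {\tt PS-E} (rounds are repeated until $t=1$)}\label{alg:E}
\begin{algorithmic}[1]
\If{$\PP(\mu+Aw\in\X\times\R)<0.95$}
\State Let $H$ be the multiple of $\operatorname{dist}(\cdot,\X\times\R)$ with $\PP(H(\mu+Aw)\le\eps)=0.95$; set $\ell=\eps$
\Else
\State Set $H=H_f$ and take median estimates at $\Lambda$ independent points $\mu+Aw$
\State Let $\ell$ be the $\lceil0.8\Lambda\rceil$-th smallest of these estimates
\EndIf
\If{$\ell>\eps/2$}\Comment{learning round}
\State Draw a new $w$ and get the score $\zeta$ at $\mu+Aw$; set $\zeta=0$ if $|w|^2>d\Lambda$ or $\ell=\infty$
\State $A\leftarrow A\big(I+\eta\zeta(ww^T-I)\big)^{-1}$
\State $\mu\leftarrow\mu-\frac{\eta}{\theta}\zeta\,\chi(w)Aw$, with the new $A$ and $\chi(w)=1+\theta(d+1-|w|^2)$
\Else\Comment{playing round}
\State $l=1/4$
\While{$l>0$ and $t<1$}
\State $\bu=(u,\tau)=\argmin\{h(u)+\tau:\ (u,\tau)\in\mu+\frac14A\mathbb B\}$, \quad $\bp=(\nabla h(u),1)$
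\State $\Delta=\min\{t_k-t,\ l/(\kappa|A^T\bp|)\}$; let the path equal $u$ on $(t,t+\Delta]$
\State $\mu\leftarrow\mu-\kappa\Delta AA^T\bp$, \quad $l\leftarrow l-\kappa\Delta|A^T\bp|$, \quad $t\leftarrow t+\Delta$
\State If $t=t_k$, pause until the next input arrives
\EndWhile
\EndIf
\end{algorithmic}
\end{algorithm}

If $4d^3\Lambda^6$ rounds are completed before $t=1$, the method stops and outputs $x_0$.

\begin{theorem}\label{thm:E}
Let $N(N+1)\ge2LD^2/\eps$. With probability at least $1-\delta$, Algorithm \ref{alg:out} with {\tt PS-E} satisfies
\[
\Psi_0(\overline x_N)-\Psi_0^*\le4\eps.
\]
It calls $f$ only at points of $\X$, and the total number of these calls is at most
\[
Cd^3\Lambda^8\Big(1+\frac{\Lambda\sigma^2}{\eps^2}\Big).
\]
\end{theorem}

\textbf{Sparse approximation.} The second procedure is meant for large $n$. As in \cite{BSVG}, it may query a small neighbourhood of $\X$. Fix $r>0$ and assume that $f$ is convex and $G$-Lipschitz with respect to $|\cdot|$ on $\X+2r\mathbb B$. Let $R_1>0$ be such that every point of $\X$ is within Euclidean distance $r$ of the ball $\{y:\|y-x_0\|_1\le R_1\}$. Let $\Y$ be the intersection of this ball with $\X+r\mathbb B$.

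We run mirror descent on $\Y$, with the divergence $V_1$ of Lemma \ref{lem:md} and the estimate
\[
\tilde f'_r(y)=\frac n{2r}\big(f(y+re)+\xi^+-f(y-re)-\xi^-\big)e,
\]
where $e$ is uniform on the unit sphere. The path is tied to the iterates by an exact penalty. As a result, the input $h$ acts on them only through vectors of length at most $G$.

\begin{algorithm}[h]
\caption{{\tt PS-S}}\label{alg:S}
\begin{algorithmic}[1]
\State Set $y_1=x_0$ and $\alpha=R_1\big/\sqrt{T(G^2+n\sigma^2/r^2)}$
\For{$j=1,\dots,T$}
\State For $t\in(\frac{j-1}T,\frac jT]$ and the current $h$, set $u(t)=\argmin_{u\in\X}\{h(u)+G|u-y_j|\}$
\State Take a subgradient $\psi(t)$ of $G|\cdot-y_j|$ at $u(t)$ such that
\Statex \hspace{3em} $\la\nabla h(u(t))+\psi(t),z-u(t)\ra\ge0$ for all $z\in\X$
\State Let $\psi_j$ be the mean of $\psi(t)$ over $(\frac{j-1}T,\frac jT]$
\State $y_{j+1}=\argmin_{y\in\Y}\{\alpha\la\tilde f'_r(y_j)-\psi_j,y\ra+V_1(y_j,y)\}$
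\EndFor
\end{algorithmic}
\end{algorithm}

The subgradient $\psi(t)$ exists by the optimality condition for $u(t)$.

\begin{theorem}\label{thm:S}
For all $N,T\ge1$, Algorithm \ref{alg:out} with {\tt PS-S} makes $2T$ calls to $f$ and satisfies
\[
\E\Psi_0(\overline x_N)-\Psi_0^*\le\frac{2LD^2}{N(N+1)}+3rG+CR_1\ln(3n)\sqrt{\frac{G^2+n\sigma^2/r^2}{T}}.
\]
\end{theorem}

For $p\in[1,\infty]$ let $D_p=\max_{x\in\X}\|x-x_0\|_p$ and $\Theta=GD_p/\eps$. Define
\[
K_p=\min\big\{\Theta^{2p/(2-p)},\ n^{2/q}\Theta^2\big\}\quad\text{for }p<2,\qquad K_p=n^{2/q}\Theta^2\quad\text{for }p\ge2.
\]

\begin{corollary}\label{cor}
Let the assumptions of both theorems hold with $r=\eps/G$, and let $\Theta\ge1$. A point with $\E\Psi_0(\overline x_N)-\Psi_0^*\le5\eps$ can be found with
\[
\Big\lceil\sqrt{2LD^2/\eps}\,\Big\rceil\quad\text{gradients of }g\quad\text{and}
\]
\[
\tilde O\left(\min\left\{K_p\Big(1+\frac{n\sigma^2}{\eps^2}\Big),\ \ n^3\Big(1+\frac{\sigma^2}{\eps^2}\Big)\right\}\right)\quad\text{values of }f.
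\]
\end{corollary}

\textbf{Remark.} If $\|\cdot\|=\|\cdot\|_p$, then $D_p\le D$. So the corollary is never worse than \eqref{old}, up to logarithms. The exponent $p$ may also be chosen independently of the norm in which $g$ is smooth.

The next theorem shows that the dimension-free expression in $K_p$ cannot be improved.

\begin{theorem}\label{thm:low}
Let $1\le p<2$, $\X=\{x:\|x\|_p\le D_p\}$, $\Theta\ge1$, $n\ge C$ and $g=0$. Let the noise be i.i.d.\ $\mathcal N(0,\sigma^2)$. Consider any randomized method that makes
\[
T\le c\,\min\big\{\Theta^{2p/(2-p)},\,n\big\}\,\frac{n\sigma^2}{\eps^2}
\]
calls at arbitrary points of $\R^n$. Then there is a convex function $f$, which is $G$-Lipschitz with respect to $|\cdot|$ on $\R^n$, on which its expected error is at least $\eps/8$.
\end{theorem}

\subsection{Applications to distributed optimization}

Following \cite{BSVG}, consider $M$ devices and the personalized problem
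\begin{equation}\label{dist}
\min_{x_1,\dots,x_M\in\X}\ \frac1M\sum_{m=1}^Mf_m(x_m)+\frac{\lambda}{2M}\|\sqrt WX\|_F^2,\qquad X=[x_1,\dots,x_M]^T.
\end{equation}
In the decentralized case $W$ is a gossip matrix. In the centralized case $W=I-\frac1M\one\one^T$. One gradient of the penalty takes one communication round. Each $f_m$ is convex and $G$-Lipschitz on $\X+(2\eps/G)\mathbb B$, and the devices have independent one-point oracles. Let $D_\X\ge\eps/G$ be the Euclidean diameter of $\X$.

\begin{corollary}\label{cor:dist}
Problem \eqref{dist} can be solved with expected error $5\eps$ using
\[
\Big\lceil\sqrt{2\lambda\lambda_{\max}(W)D_\X^2/\eps}\,\Big\rceil\ \text{ communication rounds and }\ \tilde O\Big(\frac{nG^2D_\X^2}{\eps^2}+\frac{n^2G^2\sigma^2D_\X^2}{\eps^4}\Big)
\]
calls on each device. If also $|f_m|\le GD_\X$ on $\X$ and $\E\exp(\xi^2/\sigma^2)\le2$ conditionally, then $\tilde O\big(n^3(GD_\X+\sigma)^2/\eps^2\big)$ calls on each device suffice, with the same communication.
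\end{corollary}

Neither bound on local calls depends on $M$, on $\lambda$ or on the network.

\appendix
\part*{Supplementary Material}

\section{Basic Facts}

\begin{lemma}[Gaussian measure of convex sets]\label{lem:gauss}
Let $\mathcal K\subset\R^d$ be closed and convex, and let $x=\Phi^{-1}(\PP(w\in\mathcal K))$.
\begin{enumerate}
\item[(a)] If $\PP(w\in\mathcal K)\ge0.7$, then $\frac12\mathbb B\subset\mathcal K$.
\item[(b)] $\E[\one_{\{w\notin\mathcal K\}}(|w|^2-d)]\ge x\varphi(x)$, where the right side is $0$ for $x=\pm\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If a point of $\frac12\mathbb B$ is outside $\mathcal K$, then $\mathcal K$ lies in a half-space of measure at most $\Phi(1/2)<0.7$.

(b) The case of infinite $x$ is trivial. Let $\gamma$ be the standard Gaussian measure. Borell \cite{Bor} proved that
\[
\Phi^{-1}(\gamma(\alpha_1\mathcal K_1+\alpha_2\mathcal K_2))\ge\alpha_1\Phi^{-1}(\gamma(\mathcal K_1))+\alpha_2\Phi^{-1}(\gamma(\mathcal K_2))
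\]
for Borel sets and positive $\alpha_1,\alpha_2$ with $\alpha_1+\alpha_2\ge1$ and $|\alpha_1-\alpha_2|\le1$. Take $\mathcal K_1=\mathcal K_2=\mathcal K$ and $\alpha_1=\alpha_2=t/2$. This gives $\gamma(t\mathcal K)\ge\Phi(tx)$ for $t\ge1$, with equality at $t=1$. Differentiating at $t=1$ gives $\E[\one_{\{w\in\mathcal K\}}(d-|w|^2)]\ge x\varphi(x)$. It remains to use $\E|w|^2=d$.
\end{proof}

\begin{lemma}[Mirror descent in the $\ell_1$-setup \cite{NY}]\label{lem:md}
There is a function, $1$-strongly convex with respect to $\|\cdot\|_1$, whose Bregman divergence satisfies $V_1(x_0,y)\le C\ln(3n)\|y-x_0\|_1^2$. For any vectors $v_j$, the iterates $y_{j+1}=\argmin_{y\in\Y}\{\alpha\la v_j,y\ra+V_1(y_j,y)\}$ satisfy
\[
\sum_{j=1}^T\la v_j,y_j-y\ra\le\frac{V_1(y_1,y)}\alpha+\frac\alpha2\sum_{j=1}^T\|v_j\|_\infty^2\qquad\text{for all }y\in\Y.
\]
\end{lemma}

\begin{lemma}[Smoothing; see \cite{Sh} and Lemma 3.1 of \cite{BSVG}]\label{lem:sm}
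Let $F(y)$ be the mean of $f$ over $y+r\mathbb B$. Then $F$ is convex and differentiable, $f\le F\le f+rG$, and
\[
\E\tilde f'_r(y)=\nabla F(y),\qquad \E\|\tilde f'_r(y)\|_\infty^2\le C\ln(3n)\Big(G^2+\frac{n\sigma^2}{r^2}\Big).
\]
\end{lemma}

\section{Auxiliary Results}

This section analyses one learning round. We use the parameters \eqref{par}, which satisfy
\begin{equation}\label{rel}
\theta\rho=\Lambda^{-1/2},\quad \theta\rho^2=d\Lambda,\quad \eta\rho^2=\Lambda^{-2},\quad \frac{\eta}{\theta^2}=\Lambda^{-1},\quad \frac{\eta b}{\theta}=\frac1{b\theta}=\Lambda^{-1/2}.
\end{equation}
We write $o(1)$ for quantities that tend to zero as $C_0\to\infty$, uniformly in all other parameters. Since $\Lambda\ge C_0\ln(2d)$, every expression of the form $d^C\Lambda^Ce^{-c\Lambda}$ is $o(1)$.

Let $\Gamma(a)=\PP(H(\mu+Aw)\le a)$. We call the level $\ell$ of a round \emph{correct} if it is finite and there is $\ell^*$ with $|\ell-\ell^*|\le s$ and $\Gamma(\ell^*)\in[0.7,0.95]$.

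\begin{lemma}[Estimates]\label{lem:est}
Conditionally on the past, the level is correct with probability at least $1-\Lambda2^{-\Lambda}-2e^{-\Lambda/50}$. For a given point and a given finite level, the score satisfies
\[
|\zeta|\le b,\qquad \E\zeta^2\le C,\qquad \Big|\E\zeta-\Phi\Big(\frac{H-\ell}s\Big)\Big|\le\frac Cb.
\]
\end{lemma}

\begin{proof}
If $H$ is a multiple of the distance, all claims hold by construction. Let $H=H_f$.

A reading is conditionally unbiased with variance at most $s^2/16$. So its error exceeds $s$ with conditional probability at most $1/16$. Hence the error of a median estimate exceeds $s$ with probability at most $2^\Lambda16^{-\Lambda/2}=2^{-\Lambda}$.

Let $\ell^*$ be the $\lceil0.8\Lambda\rceil$-th smallest true value of $H$ at the $\Lambda$ sampled points. The function $\Gamma$ is continuous, because $\tau$ has a density given $x$. Its limit at $+\infty$ is at least $0.95$. Apply Hoeffding's inequality at the points where $\Gamma$ equals $0.7$ and $0.9$. It shows that $\ell^*$ lies between them except with probability $2e^{-\Lambda/50}$. If all median estimates have error at most $s$, then $|\ell-\ell^*|\le s$. This proves the first claim.

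For the score we may assume that $H$ is finite at the point. Put $v=(H-\ell)/s$. Fourier inversion gives
\[
|\Phi^{(j)}|\le\frac1{2\pi}\int|t|^{j-1}e^{-t^2/2}\,dt\le\sqrt{j!}\qquad(j\ge1).
\]
Condition on $v_0$ and suppose that $|v_0-v|\le1$. Each factor $v_i-v_0$ has conditional mean $v-v_0$ and conditional second moment at most $2$. Thus the mean of \eqref{taylor} is the Taylor polynomial of $\Phi$ around $v_0$, evaluated at $v$. It differs from $\Phi(v)$ by at most $1/\sqrt{(\Lambda+1)!}\le1/b$. The $L^2$-norm of \eqref{taylor} is at most $\sum_j2^{j/2}/\sqrt{j!}\le C$. Therefore the projection onto $[-b,b]$ changes the mean by at most $C/b$.

The event $|v_0-v|>1$ adds at most $(b+1)2^{-\Lambda}\le1/b$ to the bias and $b^22^{-\Lambda}\le1$ to the second moment.
\end{proof}

For $y\in\R^d$ define the polynomials
\begin{align*}
Q_y(w)&=(1+\theta\la y,w\ra)\big(d-|w|^2+\la y,w\ra\big)+\theta\la y,w-y\ra\\
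&=d-|w|^2+\chi(w)\la y,w\ra+\theta\big(\la y,w\ra^2-|y|^2\big),\\
Z_y(w)&=Q_y(w)-(|w|^2-d),
\end{align*}
and the event $\cG_y=\{|w|^2\le d\Lambda,\ \theta|\la y,w\ra|\le1/2\}$. For $|y|\le\rho$, Gaussian tail bounds give
\begin{equation}\label{tail}
\PP(\cG_y^c)\le2de^{-\Lambda/2}+2e^{-\Lambda/8}.
\end{equation}

\begin{lemma}[Drift]\label{lem:drift}
Let $\ell>\eps/2$ be correct, and let $y$ satisfy $|y|\le\rho$ and $H(\mu+Ay)\le0$. Put $v(w)=(H(\mu+Aw)-\ell)/s$ and $\pi(w)=\Phi(v(w))$. Then
\[
\E[\one_{\cG_y}\pi Z_y]\le-0.09.
\]
\end{lemma}

\begin{proof}
We write $H(w)$ for $H(\mu+Aw)$. Products containing $\varphi(v)$ are taken to be zero where $v=+\infty$.

\emph{Step 1: contraction towards $y$.} For $t\in[0,1/2]$, convexity gives $H((1-t)w+ty)\le(1-t)H(w)$. With the non-negative weight $\omega(w)=\max\{0,1+\theta\la y,w\ra\}$ we get
\begin{equation}\label{contr}
\E\big[\omega(w)\,\pi((1-t)w+ty)\big]\le\E\Big[\omega(w)\,\Phi\Big(\frac{(1-t)H(w)-\ell}s\Big)\Big],
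\end{equation}
with equality at $t=0$.

Let $\varrho$ be the product of $\omega$ and the Gaussian density. The left side of \eqref{contr} equals
\[
\int\pi(w)\,\varrho\Big(\frac{w-ty}{1-t}\Big)(1-t)^{-d}\,dw.
\]
The function $\varrho$ is Lipschitz, and it and its gradient have Gaussian decay. So the derivative at $t=0$ is
\[
\int\pi\cdot\big(d\cdot\varrho+\la\nabla\varrho,w-y\ra\big)\,dw=\E[\one_{\{\omega>0\}}\pi Q_y].
\]
On the right side of \eqref{contr}, the $t$-derivative of the factor $\Phi(\cdot)$ is bounded uniformly in $w$ and $t$. Comparing the derivatives at $t=0$, we obtain
\[
\E[\one_{\{\omega>0\}}\pi Q_y]\le-\E[\omega\,\varphi(v)(v+\ell/s)].
\]
Since $\ell/s\ge\sqrt\Lambda/2$, for every $v$ we have
\[
\varphi(v)(v+\ell/s)\ge\tfrac14\sqrt\Lambda\,\varphi(v)-\sup_{a\le-\sqrt\Lambda/4}|a|\varphi(a)=\tfrac14\sqrt\Lambda\,\varphi(v)-o(1).
\]
Also $\E\omega\le2$, and $\omega\ge1/2$ on $\cG_y$. Put $m=\PP(|v|\le2)$. By \eqref{tail},
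\begin{equation}\label{step1}
\E[\one_{\{\omega>0\}}\pi Q_y]\le-\tfrac18\sqrt\Lambda\,\varphi(2)\,m+o(1).
\end{equation}

\emph{Step 2: dilation.} We have $\pi(w)=\int\varphi(a)\one_{\{H(w)>\ell+sa\}}\,da$. The sublevel sets of $H$ are closed and convex. So Lemma \ref{lem:gauss}(b) gives
\begin{equation}\label{step2}
\E[\pi(|w|^2-d)]\ge\int\varphi(a)\,x_a\varphi(x_a)\,da,\qquad x_a=\Phi^{-1}(\Gamma(\ell+sa)).
\end{equation}
We always have $x\varphi(x)\ge-1/4$. If $\Phi(x)\in[0.68,0.97]$, then $x\varphi(x)\ge0.12$.

\emph{Step 3: two cases.} If $m\le0.02$, correctness of $\ell$ gives $\Gamma(\ell+sa)\in[0.68,0.97]$ for $|a|\le2$. Then the right side of \eqref{step2} is at least $0.95\cdot0.12-0.05/4>0.1$, and that of \eqref{step1} is at most $o(1)$.

If $m>0.02$, the right side of \eqref{step1} is at most $-1$ for large $C_0$, and that of \eqref{step2} is at least $-1/4$. In both cases
\[
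\E[\one_{\{\omega>0\}}\pi Q_y]-\E[\pi(|w|^2-d)]\le-0.1+o(1).
\]
The $L^2$-norms of $Q_y$ and $|w|^2-d$ are at most $C\rho$, and $\cG_y\subset\{\omega>0\}$. By the Cauchy--Schwarz inequality and \eqref{tail}, restricting both expectations to $\cG_y$ changes them by $o(1)$.
\end{proof}

Let $A_0$ be the initial matrix. To a point $\bz\in\R^d$ we attach its local coordinates and its potential:
\[
y=A^{-1}(\bz-\mu),\qquad P(\bz)=\frac\theta4|y|^2+\ln\frac{|\det A|}{|\det A_0|}.
\]

\begin{lemma}[One learning round]\label{lem:learn}
Consider a learning round with a correct level. Let $H_f(\bz)\le0$ and $|y|\le\rho$. Then there is a random variable $X$ with two properties. On $\cG_y$, the increase of $P(\bz)$ in this round is at most $X$. Conditionally on everything before the new $w$ is drawn, $\E e^X\le e^{-\eta/25}$.
\end{lemma}

\begin{proof}
Put $E=\eta\zeta(ww^T-I)$. The update multiplies $\det A$ by $1/\det(I+E)$ and replaces $y$ by $y+y'$, where
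\[
y'=Ey+\frac\eta\theta\zeta\chi(w)w.
\]
By the second expression for $Q_y$,
\[
\frac\theta2\la y,y'\ra=\frac{\eta\zeta}2\big(Q_y+|w|^2-d\big),\qquad \operatorname{tr}E=\eta\zeta(|w|^2-d).
\]

On $\cG_y$ we have $|\chi(w)|\le2$ and $|y'|\le3\eta|\zeta|\sqrt{d\Lambda}/\theta$. Hence $\frac\theta4|y'|^2\le\frac94\eta^2\rho^2\zeta^2$. The spectral norm of $E$ is at most $\eta bd\Lambda\le1/2$. So $\ln\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2$, where
\[
\|E\|_F^2\le\eta^2\zeta^2(d^2\Lambda^2+d)\le\tfrac34\eta^2\rho^2\zeta^2.
\]
Thus on $\cG_y$ the increase of $P(\bz)$ is at most
\[
X=\one_{\cG_y}\Big(\frac\eta2\zeta Z_y+3\eta^2\rho^2\zeta^2\Big).
\]

On $\cG_y$ we also have $|Z_y|\le2/\theta$. By \eqref{rel} and Lemma \ref{lem:est},
\[
|X|\le\frac{2\eta|\zeta|}\theta\le1,\qquad \E X^2\le\frac{C\eta}\Lambda,\qquad \E X\le\frac\eta2\Big(\E[\one_{\cG_y}\pi Z_y]+\frac C{b\theta}\Big)+\frac{C\eta}{\Lambda^2}.
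\]
For both choices of $H$ we have $H(\bz)\le0$, so Lemma \ref{lem:drift} applies. It gives $\E X+\E X^2\le\eta(-0.045+o(1))\le-\eta/25$. It remains to use $e^x\le1+x+x^2$ for $|x|\le1$.
\end{proof}

\section{Proof of Lemma \ref{lem:out}}

The difference $U_{k-1}-\nu$ is affine. Therefore
\[
\la\nabla U_{k-1}(u),u-z\ra=U_{k-1}(u)-U_{k-1}(z)+V(u,z).
\]
Strong convexity of $\nu$ and Jensen's inequality give $U_{k-1}(u)\ge\frac12\|u-x_{k-1}\|^2$. We integrate over $(t_{k-1},t_k]$ and apply Jensen's inequality again:
\[
\int_{t_{k-1}}^{t_k}\la\nabla h_k(u),u-z\ra\,dt\ge a_k\la\nabla g(\underline x_k),x_k-z\ra+\frac\beta2\|x_k-x_{k-1}\|^2+\beta\big[U_k(z)-U_{k-1}(z)\big].
\]
Next, $\overline x_k-\underline x_k=\gamma_k(x_k-x_{k-1})$. By smoothness and convexity of $g$,
\[
g(\overline x_k)\le(1-\gamma_k)g(\overline x_{k-1})+\gamma_k\big[g(z)+\la\nabla g(\underline x_k),x_k-z\ra\big]+\frac{L\gamma_k^2}2\|x_k-x_{k-1}\|^2.
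\]
Multiply this by $t_k$. Since $t_k\gamma_k=a_k$, $t_k(1-\gamma_k)=t_{k-1}$ and $Lt_k\gamma_k^2\le\beta$, the two inequalities yield
\[
t_kg(\overline x_k)-t_{k-1}g(\overline x_{k-1})-a_kg(z)\le\int_{t_{k-1}}^{t_k}\la\nabla h_k(u),u-z\ra\,dt+\beta\big[U_{k-1}(z)-U_k(z)\big].
\]
Sum over $k$, and use $U_N\ge0$ and $U_0(z)\le D^2/2$. Since $\overline x_N=\int_0^1u\,dt$, we also have $f(\overline x_N)\le\int_0^1f(u)\,dt$. Adding these inequalities proves \eqref{up}.

Now take a path given up to time $t$, and continue it by $u\equiv z$. The integrand of the regret vanishes after time $t$, so the new path has $\Reg_1(z)=\Reg_t(z)$. Inequality \eqref{up} holds for this path too, and its output has value at least $\Psi_0^*$. This proves \eqref{down}. \qed

\section{Proof of Theorem \ref{thm:E}}

In a playing round, $\PP(\mu+Aw\in\X\times\R)\ge0.95$ at the start. The centre then moves by at most $1/4$ in local coordinates. So every set $\mu+\frac14A\mathbb B$ used in the round lies in the set $\mu+\frac12A\mathbb B$ taken at its start. By Lemma \ref{lem:gauss}(a), this set lies in $\X\times\R$, and the procedure is well defined.

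A round uses at most $\Lambda^2+2\Lambda$ readings, and there are at most $4d^3\Lambda^6$ rounds. This gives the bound on the number of calls. We now prove the bound on the error.

\emph{Step 1: reference points.} Let
\[
\mathcal Z=\{(z,\tau):\ z\in\X,\ f(z)\le\tau,\ \tau+g(z)\le\Psi_0^*+2\eps\}.
\]
This is a compact convex subset of $\mathcal C=\X\times[-B,3B]$. It contains all $(z,\tau)$ with $z\in x^*+\frac\eps B(\X-x^*)$ and $0\le\tau-f(z)\le\eps$. Hence $\vol\mathcal Z\ge\frac14(\eps/B)^d\vol\mathcal C$.

By John's theorem, $\vol\mathcal C\ge d^{-d}\vol(A_0\mathbb B)$, and $\mathcal Z$ contains an ellipsoid $\bz_0+A_*\mathbb B$ of volume at least $d^{-d}\vol\mathcal Z$. Let $\bz_1,\dots,\bz_d$ be the sums of $\bz_0$ and the columns of $A_*$, and let $\bz_{d+1}=(x^*,f(x^*))$. These $d+2$ points are not random and lie in $\mathcal Z$.

Let $y_i$ be their local coordinates, and put $\bar\rho=\max_i|y_i|$. Hadamard's inequality gives $|\det(A^{-1}A_*)|\le(2\bar\rho)^d$. So, at every moment,
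\begin{equation}\label{det}
\ln\frac{|\det A|}{|\det A_0|}\ge-d\ln\frac{8\bar\rho d^2B}{\eps}\ge-\frac{d\Lambda}{100}-d\ln\frac{\bar\rho}\rho.
\end{equation}

\emph{Step 2: the good event.} Call a learning round \emph{$i$-regular} if its level is correct and $|y_i|\le\rho$ at its start. Both conditions are determined before the new $w$ is drawn. By Lemma \ref{lem:learn}, the exponential of the sum of $X+\eta/25$ over the $i$-regular rounds is a non-negative supermartingale. By Ville's inequality, the sum never exceeds $\Lambda/100$, except with probability $e^{-\Lambda/100}$.

Consider the event on which the following three conditions hold:
\begin{itemize}
\item these sums never exceed $\Lambda/100$, for every $i$;
\item all levels are correct;
\item $\cG_{y_i}$ occurs in every $i$-regular round, for every $i$.
\end{itemize}
By Lemma \ref{lem:est}, \eqref{tail} and the union bound, it fails with probability at most $Cd^5\Lambda^7e^{-\Lambda/100}\le\delta$. From now on we work on this event.

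\emph{Step 3: playing rounds.} At the start of a playing round we have $\ell^*\le\eps/2+s\le\eps$, so $\Gamma(\eps)\ge0.7$. By Lemma \ref{lem:gauss}(a), $H_f\le\eps$ on $\mu+\frac12A\mathbb B$. Hence every played point $\bu=(u,\tau)$ satisfies $f(u)\le\tau+\eps$.

Put $S_t(\bz)=\int_0^t\la\bp,\bu-\bz\ra\,dt'$. For $\bz=(z,\tau_z)\in\mathcal Z$, inequality \eqref{down} and the choice of $N$ give
\begin{equation}\label{S}
S_t(\bz)\ge\Reg_t(z)-\eps-(\tau_z-f(z))\ge\Psi_0^*-g(z)-\tau_z-2\eps\ge-4\eps.
\end{equation}

Consider one pass of the while loop, and let $l'=\kappa\Delta|A^T\bp|\le1/4$. The local coordinates $y$ become $y+\kappa\Delta A^T\bp$. Optimality of $\bu$ means that $\la\bp,\bu-\mu\ra=-\frac14|A^T\bp|$. Hence $|y|^2$ changes by
\[
2\kappa\Delta\la\bp,\bz-\mu\ra+l'^2=-2\kappa\Delta\la\bp,\bu-\bz\ra-\frac{l'}2+l'^2\le-2\kappa\Delta\la\bp,\bu-\bz\ra-\frac{l'}4.
\]
Note that $\theta\kappa/2=d\Lambda/(40\eps)$. So the sum $P(\bz)+\frac{d\Lambda}{40\eps}S_t(\bz)$ decreases by at least $\theta l'/16$. Over a completed playing round, the lengths $l'$ add up to $1/4$, and the sum decreases by at least $\theta/64\ge\eta/25$.

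\emph{Step 4: the invariant.} Let $J$ be the number of completed rounds. We claim that $\bar\rho\le\rho$ at all times, and that for every $i$
\begin{equation}\label{inv}
P(\bz_i)+\frac{d\Lambda}{40\eps}S_t(\bz_i)+\frac\eta{25}J\le\frac{d\Lambda}{50}.
\end{equation}
Initially $\bar\rho\le1$ and $P(\bz_i)\le\theta/4$. Suppose that $\bar\rho\le\rho$ held before every update made so far. Then all learning rounds so far were $i$-regular for every $i$. By Steps 2 and 3, the left side of \eqref{inv} is at most $\theta/4+\Lambda/100$. This proves \eqref{inv} for the current state.

Apply \eqref{inv} to the index with $|y_i|=\bar\rho$, and put $x=\bar\rho/\rho$. By \eqref{det}, \eqref{S} and $\theta\rho^2=d\Lambda$,
\[
\frac{x^2}4\le\frac1{50}+\frac1{10}+\frac1{100}+\frac{\ln x}\Lambda\le0.13+\frac x\Lambda.
\]
For $\Lambda\ge10$ this forces $x<1$, which completes the induction.

\emph{Step 5: conclusion.} Now \eqref{det} gives $P(\bz_i)\ge-d\Lambda/100$. By \eqref{inv} and \eqref{S},
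\[
J\le25\cdot0.13\cdot\frac{d\Lambda}\eta<4d^3\Lambda^6.
\]
Thus the method is not stopped early. Each pass of the while loop ends either a round or an outer iteration, so the path reaches $t=1$.

For $i=d+1$, inequality \eqref{inv} gives $S_1(\bz_{d+1})\le1.2\eps$. The first inequality in \eqref{S} then gives $\Reg_1(x^*)\le2.2\eps$. By \eqref{up}, the error is at most $3.2\eps$. \qed

\section{Proof of Theorem \ref{thm:S} and the corollaries}

\begin{proof}[Proof of Theorem \ref{thm:S}]
In the $j$-th interval we have $|\psi|\le G$ and $\la\psi,u-y_j\ra=G|u-y_j|$. By the Lipschitz property and the choice of $\psi$, for every $z\in\X$,
\[
f(u)+\la\nabla h(u),u-z\ra\le f(y_j)+G|u-y_j|-\la\psi,u-z\ra=f(y_j)-\la\psi,y_j-z\ra.
\]
Therefore
\begin{equation}\label{filter}
\Reg_1(z)\le\frac1T\sum_{j=1}^T\big[f(y_j)-f(z)-\la\psi_j,y_j-z\ra\big].
\end{equation}
Choose $z'\in\Y$ with $|z-z'|\le r$. Replacing $z$ by $z'$ costs at most $2rG$, and replacing $f$ by $F$ costs at most $rG$. By convexity of $F$,
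\[
\Reg_1(z)\le3rG+\frac1T\sum_{j=1}^T\la\nabla F(y_j)-\psi_j,y_j-z'\ra.
\]
For a fixed $z$, we may replace $\nabla F(y_j)$ by $\tilde f'_r(y_j)$ under the expectation. Lemmas \ref{lem:md} and \ref{lem:sm}, with $\|\psi_j\|_\infty\le G$, give
\begin{equation}\label{regS}
\E\Reg_1(z)\le3rG+C\ln(3n)\Big[\frac{R_1^2}{\alpha T}+\alpha\Big(G^2+\frac{n\sigma^2}{r^2}\Big)\Big].
\end{equation}
Substitute $\alpha$ and apply \eqref{up} with $z=x^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The second term of the minimum follows from Theorem \ref{thm:E} with $\delta=\eps/B$, because the error never exceeds $B$.

For the first term, Theorem \ref{thm:S} with $r=\eps/G$ gives error $5\eps$ when
\[
T=\Big\lceil C\ln^2(3n)\,\frac{R_1^2}{r^2}\Big(1+\frac{n\sigma^2}{\eps^2}\Big)\Big\rceil.
\]
By H\"older's inequality, $R_1=n^{1/q}D_p$ is always admissible. It gives $R_1^2/r^2=n^{2/q}\Theta^2$.

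For $p<2$ we can use Stechkin's truncation argument instead. Let $k=\lceil\Theta^{2p/(2-p)}\rceil$, and keep the $k$ entries of $z-x_0$ that are largest in absolute value. Each remaining entry is at most $D_pk^{-1/p}$ in absolute value. So the squared Euclidean norm of the remainder is at most
\[
(D_pk^{-1/p})^{2-p}D_p^p=D_p^2k^{1-2/p}\le r^2.
\]
The kept part has $\ell_1$-norm at most $R_1=k^{1-1/p}D_p$. Hence $R_1^2/r^2=k^{2-2/p}\Theta^2\le k\le2\Theta^{2p/(2-p)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dist}]
Run Algorithm \ref{alg:out} on $\X^M$ with $\nu=\frac12|\cdot|^2$. Then $L=\lambda\lambda_{\max}(W)/M$ and $D^2=MD_\X^2$, which gives the number of rounds.

Each input has the form $h_k=\frac1M\sum_mh_{k,m}(u_m)$, where $h_{k,m}$ is known to device $m$ after one communication. So $\Reg_1$ is the average of $M$ local regrets. The proof of \eqref{regS} allows arbitrary inputs that depend on the past. Each device may therefore run its own copy of {\tt PS-S} with $R_1=\sqrt nD_\X$. This gives the first bound.

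For the second bound we use \cite[Theorem 6 and Remark 8]{HZ}. It concerns convex losses with values in $[0,1]$ on a convex body in $\R^n$. Each loss is chosen adaptively before the action is drawn, and the noise is conditionally centred with $\E e^{\xi^2}\le2$. The method given there has expected regret $\tilde O(n^{3/2}\sqrt T)$ after $T$ actions.

Each device runs this method on $\X$ in place of mirror descent. In the $j$-th interval, let $y_j$ be the conditional mean of its next action. At the end of the interval $\psi_j$ is known. We then draw the action and give the method the loss $f_m(y)-\la\psi_j,y-x_0\ra$, shifted by $2GD_\X$ and divided by $4GD_\X+\sigma$. By \eqref{filter} and Jensen's inequality, the expected local regret is $\tilde O\big((GD_\X+\sigma)n^{3/2}/\sqrt T\big)$. Choosing $T$ to make this at most $4\eps$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:low}}

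\emph{The hard functions.} Let $m_0=288\cdot24^2$, and assume $n\ge m_0$. Put
\[
r=\frac\eps G,\qquad k=\big\lfloor\min\{\Theta^{2p/(2-p)},\,n/m_0\}\big\rfloor\ge1,\qquad m=\lfloor n/k\rfloor\ge m_0.
\]
Take $k$ disjoint blocks of $m$ coordinates each. Build a random set $I$ as follows. Independently for each block, with probability $1/2$ take nothing, and otherwise take one uniformly random index. Let $a=\one_I/\sqrt k$, so that $|a|\le1$, and define
\[
f_I(x)=\frac G2\max\{-\la a,x\ra,\ 2|x|-3r\}.
\]
This function is convex and $G$-Lipschitz. For $|x|\ge3r$ it is positive and does not depend on $I$.

The point $ra$ lies in $\X$, because $\|ra\|_p\le rk^{1/p-1/2}\le D_p$. Its value is $-\eps|a|^2/2$. Hence
\begin{equation}\label{opt}
\E\min_{\X}f_I\le-\eps/4.
\end{equation}

\emph{Reduction to finding $I$.} Let $\hat x$ be the output of the method. Since $f_I(0)=0$, we may assume that $|\hat x|\le3r$. The set $\hat I=\{j:\hat x_j>r/(4\sqrt k)\}$ then has at most $144k$ elements. By the Cauchy--Schwarz and Jensen inequalities,
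\begin{equation}\label{corr}
\E\la a,\hat x\ra\le\frac r8+3r\sqrt{\frac{\E|I\cap\hat I|}k}.
\end{equation}

\emph{Information bound.} Let $j$ be an index in one of the blocks. Consider the joint law of the other blocks, the randomness of the method and the observations. Denote it by $\PP_j$ under the condition $j\in I$, and by $\PP_j^0$ under the condition that the block of $j$ is empty. The second condition has probability $1/2$, so $\E_j^0Y\le2\E Y$ for every $Y\ge0$.

Let $x^1,\dots,x^T$ be the queries. Adding $j$ to $I$ changes $f_I(x)$ by at most $\frac G{2\sqrt k}|x_j|\one_{\{|x|\le3r\}}$. By the chain rule for relative entropy,
\[
\sum_j\mathrm{KL}(\PP_j^0\,\|\,\PP_j)\le\frac{G^2}{8k\sigma^2}\sum_j\E_j^0\sum_{t=1}^T(x_j^t)^2\one_{\{|x^t|\le3r\}}\le\frac{9\eps^2T}{4k\sigma^2}.
\]
Also $\sum_j\PP_j^0(j\in\hat I)\le2\E|\hat I|\le288k$. Apply Pinsker's inequality to each of the $km$ indices, and then the Cauchy--Schwarz inequality:
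\[
\frac{\E|I\cap\hat I|}k=\frac1{2km}\sum_j\PP_j(j\in\hat I)\le\frac{144}m+\frac12\sqrt{\frac{9\eps^2T}{8k^2m\sigma^2}}.
\]
Here $k^2m\ge nk/2$. If the constant $c$ in the theorem is small enough, the right side is at most $1/24^2$.

Then \eqref{corr} gives $\E\la a,\hat x\ra\le r/4$, and so $\E f_I(\hat x)\ge-\eps/8$. By \eqref{opt}, the expected error averaged over $I$ is at least $\eps/8$. The same bound therefore holds for some fixed $I$. \qed

\end{document}
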